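# Logistic discrimination with contaminated training data: minimax error rates for log-concave populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux, Haesbroeck and Joossens showed that, for two normal populations with a common covariance matrix, infinitesimal point contamination of the training data changes the error rate of logistic discrimination only at second order. In this paper the populations are arbitrary log-concave distributions on $\mathbb R^p$ with linear log odds. The training sample, of size $n$, comes from any distribution within total variation distance $\varepsilon$ of the model. For $p\ge2$, the minimax expected excess over the Bayes error rate $R$ is shown to be, up to absolute constants,
$$\min\Big\{1-2R,\ \frac1{1-2R}\Big(\frac{\varepsilon^2}{R+\varepsilon}+\frac pn\Big)\Big\},$$
for all $\varepsilon$, $n$ and $0<R<1/2$. One linear rule, which uses neither $\varepsilon$ nor $R$, attains this rate. When the log odds are a polynomial of degree $k$, the minimax excess for $p\ge2$, small $\varepsilon$ and large $n$ has the exact order $\varepsilon^{1+1/k}$. In particular, the exponent is $3/2$ for normal populations with unequal covariance matrices. The rules are not claimed to be computationally efficient.

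*Keywords:* Classification, Contamination, Error rate, Influence function, Log-concavity, Logistic regression, Minimax risk.

*MSC:* 62H30, 62G35, 62C20.

## 1 Introduction

A discriminant rule is estimated from a training sample and judged by its error rate on new observations. If part of the training sample is corrupted, one wants to know how much this error rate can increase. Croux, Haesbroeck and Joossens (2008), hereafter CHJ, studied the question for logistic discrimination. Their Proposition 1 states that, at the normal discrimination model, the influence function of the error rate is zero, and it gives the second order influence function. A fraction $\varepsilon$ of outliers therefore costs an amount of order $\varepsilon^2$. This conclusion is obtained for normal populations, an infinite sample, a fixed outlier and $\varepsilon\to0$.

In this paper these four restrictions are removed, and the best possible bound is found up to absolute constants. Normality is replaced by log-concavity of the two populations. It turns out that the Bayes error rate $R$ alone governs the answer. For $\varepsilon\le R$ and $p\geq 2$, the contamination term in the minimax excess is $\varepsilon^2/\{R(1-2R)\}$, capped at the trivial bound $1-2R$. We also show that the exponent two is the first member of the sequence $1+1/k$, where $k$ is the degree of the log odds. The main step is an inequality between the excess error rate and the mean absolute error of the fitted probabilities.

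Quadratic expansions of the error rate go back to Efron (1975) and, for general populations, to O'Neill (1980). Second order influence functions for robust versions of Fisher's rule were derived by Croux, Filzmoser and Joossens (2008). For quadratic discrimination between normal populations, see Croux and Joossens (2005) and the perturbation bounds of Girard (2008).

Finite-sample theory has developed along two lines. For contaminated logistic regression, Prasad et al. (2020) and Diakonikolas et al. (2022) give efficient algorithms with parameter error of order $\sqrt\varepsilon$, for parameters of bounded norm. Diakonikolas, Kane and Stewart (2018) obtain classification error $O(\varepsilon)$ for halfspaces with Gaussian covariates and otherwise noiseless labels. For clean data and Gaussian covariates, the dependence on the signal strength is known from Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024) and Chen and Mazumdar (2026). Chardon et al. also bound the excess logistic loss for log-concave covariates, with additional logarithmic factors. We know of no earlier determination of the minimax error rate under contamination for log-concave populations, or of the exponent $1+1/k$.

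Several of our tools are classical. Minimum distance estimation is used as in Yatracos (1985) and Donoho and Liu (1988); see Bondell (2005) for another version in logistic regression. He and Simpson (1993) showed that its bias can be smaller, by a factor growing with the dimension, than that of any locally linear estimator. The two-point argument for contamination is the one in Chen, Gao and Ren (2016).

Section 2 introduces the model and the estimators. Section 3 treats linear log odds and contains the main theorem. Polynomial log odds are considered in Section 4, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Logistic Discrimination and Error Rate

### 2.1 The log-concave discrimination model

Let $Y\in\{0,1\}$ have probabilities $\pi_0,\pi_1$. Given $Y=y$, let $X$ have distribution $H_y$, with density $f_y$ on $\mathbb R^p$. Write $H_m$ for the distribution of $(X,Y)$, $G$ for that of $X$, and $F(a)=1/(1+e^{-a})$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, which has dimension $p_k=\binom{p+k}{k}$.

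For $0<R<1/2$, we say that $H_m\in\mathcal M_k(p,R)$ if

1. $f_0$ and $f_1$ are log-concave;
2. $P(Y=1\mid X=x)=F(s(x))$ for some $s\in\mathcal P_k$, called the *score*;
3. the Bayes rule, which chooses population 1 when $s(x)>0$, has error rate $R$.

For $k=1$ we write $s(x)=\alpha+\beta^\top x=\gamma^\top z$, where $z=(1,x^\top)^\top$. The classes $\mathcal M_1$ contain the normal discrimination model. Since $F$ is log-concave, they also contain logistic regression with any log-concave covariate density. The classes $\mathcal M_2$ contain normal populations with arbitrary nonsingular covariance matrices.

The training sample $(x_i,y_i)$, $1\le i\le n$, is drawn independently from a distribution $H$ with
$$\mathrm{TV}(H,H_m)=\sup_A|H(A)-H_m(A)|\le\varepsilon,\qquad 0\le\varepsilon<1. \tag{1}$$
This includes $H=(1-\varepsilon)H_m+\varepsilon Q$ for any $Q$. The observations to be classified come from $H_m$.

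Throughout, $c$ and $C$ are positive constants that depend on $k$ only and may change from line to line. For $k=1$ they are absolute.

### 2.2 Estimators

For $g\in\mathcal P_k$, define
$$d(g;H)=\sup_{h\in\mathcal P_k}\Big|\int\{y-F(g(x))\}\operatorname{sgn}h(x)\,dH(x,y)\Big|.$$
Let $H_n$ be the empirical distribution of the sample. The *minimum distance* (MD) estimator is any measurable choice $\hat g\in\mathcal P_k$ with $d(\hat g;H_n)\le\inf_gd(g;H_n)+1/n$.

A second estimator, for $k=1$, handles nearly separated samples. Call a set $T$ of indices *feasible* if the constraints
$$(2y_i-1)\,b^\top z_i\ge1,\qquad i\in T,$$
have a solution $b$, and let $b_T$ be the solution of smallest Euclidean norm. The *margin* estimator is $b_S$, where $S$ is a feasible set of largest size. Ties are broken in a fixed order.

The *combined* rule uses three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. The MD estimator is computed from the first part and the margin estimator from the second. Let $N_1$ and $N_2$ be their numbers of misclassifications on the third part. The MD estimator is retained unless $N_1>20N_2$, in which case the margin estimator is used. For $n<3$ any linear rule may be taken.

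### 2.3 Error rate

A function $g$ defines the rule that chooses population 1 when $g(x)>0$. Its error rate under $H_m$ is $\mathrm{ER}(g)$, and its excess error rate is $\mathcal E(g)=\mathrm{ER}(g)-R$.

Let $\nu$ be the measure with density $w=\min(\pi_0f_0,\pi_1f_1)$. It is log-concave and has mass $R$. Its normalisation $\bar\nu=\nu/R$ is the distribution of the observations that the Bayes rule misclassifies. One has $d\nu=F(-|s|)\,dG$ and $dG=(1+e^{|s|})\,d\nu$. If $A_g$ is the set on which the rules defined by $g$ and $s$ differ, then
$$\mathcal E(g)=\int_{A_g}\tanh(|s|/2)\,dG=\int_{A_g}(e^{|s|}-1)\,d\nu\le\int\tanh(|s|/2)\,dG=1-2R. \tag{2}$$
We abbreviate
$$\kappa=R(1-2R).$$

## 3 Influence of Contamination

### 3.1 Second order influence functions

We first record the form that the result of CHJ takes without normality. It is an expansion of the type used by O'Neill (1980).

**Proposition 1** *Let $H_m\in\mathcal M_1(p,R)$ with $\beta\ne0$, and suppose that the hyperplane $s=0$ meets the interior of the support of $G$. Let a functional equal $\gamma$ at $H_m$ and have influence function $\psi$ at $(x,y)$. When it is computed at $(1-\varepsilon)H_m+\varepsilon\Delta_{(x,y)}$, where $\Delta_{(x,y)}$ is a point mass, its excess error rate is $\frac12\varepsilon^2\,\mathrm{IF2}+o(\varepsilon^2)$, with*
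$$\mathrm{IF2}=\rho\,E\big[(\psi^\top Z)^2\mid s(X)=0,\ Y=1\big]. \tag{3}$$
*Here $Z=(1,X^\top)^\top$, and $\rho$ is $\pi_1$ times the density at zero of $s(X)$ in population 1.*

Consider normal populations $N(\mu_y,\Sigma)$ at Mahalanobis distance $\Delta$, and put $\theta=\log(\pi_1/\pi_0)$. Then $\rho=\pi_1\phi(\theta/\Delta+\Delta/2)/\Delta$. Given $s(X)=0$, the vector $X$ has mean and covariance matrix
$$\frac{\mu_0+\mu_1}2-\frac{\theta(\mu_1-\mu_0)}{\Delta^2},\qquad \Sigma-\frac{(\mu_1-\mu_0)(\mu_1-\mu_0)^\top}{\Delta^2}.$$
Substituting these in (3) gives formula (13) of CHJ.

For the estimators in CHJ, the coefficient (3) grows with the dimension. Their influence functions have the form $\psi=\{y-F(s(x))\}\omega(x)$, where $E[F'(s(X))\omega(X)Z^\top]$ is the identity matrix. Take $\theta=0$, $\Sigma=I_p$ and $\mu_1=-\mu_0=(\Delta/2,0,\dots,0)^\top$, and let $\perp$ denote the last $p-1$ coordinates. Then $\mathrm{IF2}\ge\rho|\psi_\perp|^2$ and $\max_y|\psi_\perp|=F(|s|)|\omega_\perp|$. Hence
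$$p-1=E[F'(s)\,\omega_\perp^\top X_\perp]\le\sup|\psi_\perp|\ E[F(-|s|)|X_\perp|]\le\sup|\psi_\perp|\ R\sqrt{p-1}.$$
As a function of $\Delta$, the ratio $\rho(1-2R)/R$ is positive and continuous, with limits $1/(2\pi)$ at zero and $1/4$ at infinity. It follows that
$$\sup_{x,y}\mathrm{IF2}\ge(p-1)\rho/R^2\ge c\,(p-1)/\kappa. \tag{4}$$
This is an instance of the phenomenon found by He and Simpson (1993).

### 3.2 A bound for every amount of contamination

Let $D(g)=\int|F(g)-F(s)|\,dG$ be the mean absolute error of the fitted probabilities. The standard inequality $\mathcal E(g)\le2D(g)$ follows from (2). Under log-concavity its order can be improved.

**Proposition 2** *Let $H_m\in\mathcal M_k(p,R)$ and $g\in\mathcal P_k$. The inequality*
$$\mathcal E(g)\le C\,\kappa^{-1/k}D(g)^{1+1/k}$$
*holds for every $g$ if $k=1$. For $k\ge2$ it holds whenever $D(g)\le D_0$, where $D_0>0$ depends only on $k$ and $R$.*

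To apply this, note that $d(g;H_m)=D(g)$, the supremum being attained at $h=s-g$. Under (1), $|d(g;H)-d(g;H_m)|\le2\varepsilon$ for all $g$. Any $g$ that minimises $d(\cdot\,;H)$ to within $\varepsilon$ therefore has $D(g)\le5\varepsilon$. For $k=1$ this gives
$$\mathrm{ER}(g)\le R+C\,\frac{\varepsilon^2}{R(1-2R)}. \tag{5}$$
The bound (5) has no remainder term and holds for every $H$ satisfying (1). In contrast to (4), it does not involve $p$.

### 3.3 The minimax error rate

For $t\ge0$, put
$$\Psi_t=\min\Big\{1-2R,\ \frac1{1-2R}\Big(\frac{\varepsilon^2}{R+\varepsilon}+\frac{p+t}n\Big)\Big\}.$$

**Theorem 1** *Let $n,p\ge1$, $0<R<1/2$ and $0\le\varepsilon<1$.*

*(i) Let $H_m\in\mathcal M_1(p,R)$ and let $H$ satisfy (1). For every $t\ge1$, the combined rule has $\mathcal E\le C\Psi_t$ with probability at least $1-e^{-t}$. Moreover, $E\,\mathcal E\le C\Psi_0$.*

*(ii) Let $p\ge2$. For every classification procedure, linear or not, there are $H_m\in\mathcal M_1(p,R)$ and a distribution $Q$ such that $E\,\mathcal E\ge c\Psi_0$ when the sample is drawn from $(1-\varepsilon)H_m+\varepsilon Q$.*

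The lower bound holds even for procedures that know $\varepsilon$, $R$ and $G$. The contamination term is quadratic while $\varepsilon$ is below the Bayes error rate, and linear above it. For $\varepsilon\le R$, it is no larger than the sampling term as long as $\varepsilon\le\sqrt{Rp/n}$.

Some condition on $G$ is needed. Suppose that $G$ has an atom $x^*$ of mass $\varepsilon$, and that its remaining mass lies on a hyperplane not containing $x^*$. The score can be set to $1$ or $-1$ at $x^*$ without changing it on the hyperplane. The two resulting models have the same Bayes error rate and are within distance $\varepsilon$. Every rule has excess at least $c\varepsilon$ at one of them.

## 4 Polynomial Scores

When the covariance matrices differ, the optimal score is quadratic, and it is natural to add squares and products of the covariates to the logistic model. The next result gives the effect on robustness.

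**Theorem 2** *Let $k\ge1$ and $0<R<1/2$. There is $\varepsilon_0>0$, depending only on $k$ and $R$, with the following properties.*

*(i) Let $H_m\in\mathcal M_k(p,R)$, let $H$ satisfy (1), and put $q=(p_k+t)/n$ with $t\ge1$. If $\varepsilon+q\le\varepsilon_0$, then with probability at least $1-e^{-t}$ the MD estimator satisfies*
$$\mathcal E(\hat g)\le C\,\kappa^{-1/k}\big(\varepsilon+\sqrt{Rq}\big)^{1+1/k}.$$
*For $k=1$, the condition $\varepsilon+q\le cR$ suffices.*

*(ii) Let $p\ge2$, $n\ge1$ and $\varepsilon\le\varepsilon_0$. For every classification procedure there are $H_m\in\mathcal M_k(p,R)$ and $Q$ such that*
$$E\,\mathcal E\ge c\,\kappa^{-1/k}\varepsilon^{1+1/k}$$
*when the sample is drawn from $(1-\varepsilon)H_m+\varepsilon Q$. For $k=2$, both populations can be taken to be normal.*

For small $\varepsilon$ and $n\to\infty$, the minimax excess is thus of order $\kappa^{-1/k}\varepsilon^{1+1/k}$ in every dimension $p\ge2$. In particular, no procedure has excess $O(\varepsilon^2)$ uniformly over normal populations with unequal covariance matrices and a given Bayes error rate. The least favourable models have a score that is nearly flat at the decision boundary.

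## 5 Conclusion

The second order behaviour found by CHJ holds for all log-concave populations with a linear score. For a suitable estimator it holds uniformly over the contamination, with coefficient of order $1/\{R(1-2R)\}$, and for $p\ge2$ this order is minimax. With a score of degree $k$, the exponent $2$ becomes $1+1/k$.

The constants have not been optimised. The lower bounds are worst cases over $\mathcal M_k(p,R)$, so a smaller family of populations may allow a smaller error. For $k\ge2$, only the contamination term is shown to be sharp. Finally, the estimators involve combinatorial optimisation, and we do not show that the rate of Theorem 1 is attainable in time polynomial in $p$.

## Appendix

The following known results are used.

**(F1)** *Remez inequality.* For a univariate polynomial $h$ of degree at most $k$, an interval $I$ and a measurable $E\subset I$, one has $\sup_I|h|\le(4|I|/|E|)^k\sup_E|h|$.

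**(F2)** (Nazarov, Sodin and Volberg 2003; Fradelizi 2009, Theorem 2.) For a log-concave probability measure $\mu$, $h\in\mathcal P_k$, $a>0$ and $\lambda\ge1$,
$$\mu\{|h|>(4\lambda)^ka\}\le\mu\{|h|>a\}^\lambda.$$

**(F3)** *Localisation* (Kannan, Lovász and Simonovits 1995, Theorem 2.7). Let $\varphi_1,\dots,\varphi_4$ be continuous and nonnegative on $\mathbb R^p$, and let $a,b>0$. Suppose that
$$\Big(\int\varphi_1\,d\mu\Big)^a\Big(\int\varphi_2\,d\mu\Big)^b\le\Big(\int\varphi_3\,d\mu\Big)^a\Big(\int\varphi_4\,d\mu\Big)^b$$
for every measure $\mu$ with log-affine density on a line segment. Then the same holds for every compactly supported log-concave density, and hence, by monotone convergence, for every log-concave density.

**(F4)** Let $P_n$ be the empirical distribution of a sample from $P$, and let $\xi$ be a fixed function with $|\xi|\le1$ and $P\xi^2\le R$. Let $\mathcal C$ be a pointwise measurable class of sets with VC dimension at most $v\ge1$. With probability at least $1-e^{-t}$,
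$$\sup_{A\in\mathcal C}|(P_n-P)\xi1_A|\le C\big\{\sqrt{R(v+t)/n}+t/n\big\}.$$
The mean of the supremum is bounded by Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $|\xi|$. Its deviation is bounded by the inequality of Bousquet (2002).

**(F5)** For a binomial variable $N$, each of the bounds $N\le2EN+t$ and $N\ge EN/2-t$ holds with probability at least $1-e^{-t}$.

For $h\in\mathcal P_k$, write $\|h\|=\int|h|\,d\bar\nu$. We start with three lemmas.

**Lemma 1** *Let $H_m\in\mathcal M_k(p,R)$.*

*(i) For $h\in\mathcal P_k$ and $\lambda\ge1$, the set $\{|h|>2(4\lambda)^k\|h\|\}$ has $\bar\nu$-measure at most $2^{-\lambda}$ and $G$-measure at most $e^{-\lambda R/2}$.*

*(ii) There is $c_0>0$, depending only on $k$, such that $\bar\nu\{|h|\ge\|h\|/2\}\ge c_0$ for all $h\in\mathcal P_k$.*

*(iii) $\|s\|\ge c(1-2R)$.*

*(iv) For real $a,b$, one has $|F(a+b)-F(a)|\ge F(-|a|)\tanh(|b|/2)$.*

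**Proof.** (i) By Markov's inequality, $\bar\nu\{|h|\le2\|h\|\}\ge1/2$. Since $H_y\ge\nu$, this set has $H_y$-measure at least $R/2$. Apply (F2) to $\bar\nu$, $H_0$ and $H_1$.

(ii) By (i), $\int h^2d\bar\nu\le C\|h\|^2$. The Paley–Zygmund inequality gives the claim.

(iii) Suppose that $R\le1/8$ and $2\cdot64^k\|s\|\le1$. Then (i) with $\lambda=16$ gives $G\{|s|\le1\}\ge1-e^{-8R}>4R$. This contradicts $G\{|s|\le1\}\le(1+e)R$, so $\|s\|\ge c$ when $R\le1/8$. If $R>1/8$, integrating the second bound in (i) gives $\int|s|\,dG\le C\|s\|$. By (2), $1-2R\le\int|s|\,dG$.

(iv) By symmetry take $a\ge0$. Then
$$\frac{|F(a+b)-F(a)|}{F(-a)}=\frac{|e^b-1|}{e^{-a}+e^b}\ge\tanh(|b|/2).\qquad\square$$

The next lemma is a version for two polynomials of the sublevel set inequality of Carbery and Wright (2001), who also argue by localisation.

**Lemma 2** *For every log-concave probability measure $\mu$ with a density, and all $g,h\in\mathcal P_k$,*
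$$\Big(\int(2|h|-|g|)_+\,d\mu\Big)^k\int|g|\,d\mu\le C\Big(\int|h|\,d\mu\Big)^{k+1}.$$

**Proof.** By (F3) it suffices to treat a log-affine density on a segment. Both sides are homogeneous of degree $k+1$ in $\mu$. After an affine change of variable, we may therefore take the density $\chi(u)=e^{-\lambda u}$ on $[0,L]$, where either $L=1$ and $0\le\lambda\le1$, or $L\ge1$ and $\lambda=1$. In both cases $\chi\ge e^{-1}$ on $[0,1]$ and $\chi(u)\le e^{1-u}$ on $[0,L]$.

Let $a$ and $b$ be the maxima of $|g|$ and $|h|$ on $[0,1]$. We may assume that both are positive. By (F1), $|g|\le(4j)^ka$ and $|h|\le(4j)^kb$ on $[0,j]$, for every integer $j\ge1$. This gives $\int|g|\chi\le Ca$. Equivalence of norms on univariate polynomials of degree at most $k$ gives $\int|h|\chi\ge cb$.

On $[0,j]$, the function $(2|h|-|g|)_+$ is at most $2(4j)^kb$. It vanishes there outside
$$E_j=\{u\in[0,j]:|g(u)|\le2(4j)^kb\}.$$
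By (F1), $a\le(4j/|E_j|)^k\,2(4j)^kb$, so that $|E_j|\le16j^2(2b/a)^{1/k}$. Summing over the intervals $[j-1,j]$ yields
$$\int(2|h|-|g|)_+\,\chi\le\sum_{j\ge1}2(4j)^kb\;e^{2-j}\;16j^2(2b/a)^{1/k}\le Cb^{1+1/k}a^{-1/k}.$$
The three estimates together prove the lemma. $\square$

**Lemma 3** *There is $b_0\in(0,1]$, depending only on $k$ and $R$ and equal to $1/16$ for $k=1$, such that every $h\in\mathcal P_k$ with $\|h\|\le b_0$ satisfies*
$$\mathcal E(s+h)\le C\,R\,(1-2R)^{-1/k}\|h\|^{1+1/k}.$$

**Proof.** Put $b=\|h\|$ and assume $b>0$. We have $A_{s+h}\subset\{|s|\le|h|\}$. On the part of this set where $|h|\le1$,
$$e^{|s|}-1\le2|s|\le2(2|h|-|s|).$$
By Lemma 2 with $\mu=\bar\nu$ and $g=s$, this part contributes at most $CRb^{1+1/k}\|s\|^{-1/k}$ to (2). Lemma 1(iii) then gives the required form.

It remains to show that the part where $|h|>1$ contributes at most $CRb^2$. For $k=1$, its contribution is at most $R\int h^2e^{|h|}d\bar\nu$. By Lemma 1(i), $|h|/b$ has an exponential tail with rate $(\log2)/8>1/16$ under $\bar\nu$. The integral is therefore at most $Cb^2$ when $b\le1/16$.

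For $k\ge2$ and small $b$, Lemma 1(i) bounds the contribution by
$$G\{|h|>1\}\le\exp\{-R(2b)^{-1/k}/8\}.$$
This is at most $Rb^2$ once $b$ is small enough in terms of $k$ and $R$. $\square$

**Proof of Proposition 1:** Choose affine coordinates $(u,v)$ with $u=s(x)$, and let $w(u,v)$ be the density of $\nu$ in these coordinates. The perturbed score is $u+\varepsilon(a_\varepsilon+b_\varepsilon u+c_\varepsilon^\top v)$. Its coefficients converge to $(a,b,c_*)$, where $\psi^\top z=a+bu+c_*^\top v$.

For small $\varepsilon$ and given $v$, the two rules differ when $u$ lies between $0$ and
$$u_\varepsilon(v)=-\varepsilon(a_\varepsilon+c_\varepsilon^\top v)/(1+\varepsilon b_\varepsilon).$$
By (2), the excess equals
$$\int\!\!\int_0^1|u_\varepsilon|\,(e^{r|u_\varepsilon|}-1)\,w(ru_\varepsilon,v)\,dr\,dv.$$
An integrable log-concave function has exponentially decaying tails and is continuous off the boundary of its support. The hyperplane $u=0$ meets the interior of the support, so it meets the boundary in a relatively null set. By dominated convergence, the excess divided by $\varepsilon^2$ tends to $\frac12\int(a+c_*^\top v)^2w(0,v)\,dv$. Since $w=\pi_1f_1$ on the hyperplane, this is (3). $\square$

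**Proof of Proposition 2:** Put $h=g-s$. By Lemma 1(ii) and (iv),
$$D(g)\ge\int\tanh(|h|/2)\,d\nu\ge c_0R\tanh(\|h\|/4).$$
Let $D_0=c_0R\tanh(b_0/4)$. If $D(g)\le D_0$, then $\|h\|\le b_0$ and $\|h\|\le CD(g)/R$, and Lemma 3 gives the result. If $k=1$ and $D(g)>D_0=cR$, then $\mathcal E(g)\le2D(g)\le CD(g)^2/R\le CD(g)^2/\kappa$. $\square$

In the next proofs we discard a bounded number of events, each of probability at most $e^{-t}$. Replacing $t$ by $t+C$ makes their total probability at most $e^{-t}$ and affects only the constants.

**Proof of Theorem 2(i):** Assume $\varepsilon+q\le c_1Rb_0^2$, with $c_1$ small and depending only on $k$. For $k=1$ this is a condition of the form $\varepsilon+q\le cR$.

Couple the training sample with a sample from $H_m$, independently over $i$, so that each pair of observations differs with probability at most $\varepsilon$. Let $P_n$ be the empirical distribution of the second sample, and let $N$ be the number of pairs that differ. By (F5), $N\le2n\varepsilon+t$. Also $|d(g;H_n)-d(g;P_n)|\le2N/n$ for all $g$.

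Apply (F4) to $\xi=y-F(s(x))$ and the sets $\{h>0\}$, $h\in\mathcal P_k$. These sets have VC dimension at most $p_k$. The function $\xi$ has conditional mean zero given $x$, and its second moment is $\int F(s)F(-s)\,dG\le R$. Since $q\le R$, we obtain $d(s;P_n)\le C\sqrt{Rq}$. The definition of $\hat g$ gives
$$d(\hat g;P_n)\le d(s;P_n)+(4N+1)/n.$$
Using $\hat h=\hat g-s$ as the test polynomial in both criteria, we get
$$P_n|F(\hat g)-F(s)|\le d(s;P_n)+d(\hat g;P_n)\le C\big(\varepsilon+\sqrt{Rq}\big). \tag{6}$$

Next apply (F4) to $\xi=F(-|s|)$ and the sets $\{|h|\ge a\}$, with $h\in\mathcal P_k$ and $a\geq0$. Each is a union of two polynomial threshold sets, so the VC dimension is at most $Cp_k$. By Lemma 1(ii), simultaneously for all $h\in\mathcal P_k$,
$$P_n\big[F(-|s|)\,1\{|h|\ge\|h\|/2\}\big]\ge c_0R-C\sqrt{Rq}\ge c_0R/2.$$
By Lemma 1(iv), the left side of (6) is then at least $\frac12c_0R\tanh(\|\hat h\|/4)$. Hence
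$$\tanh(\|\hat h\|/4)\le C(\varepsilon+\sqrt{Rq})/R\le C\sqrt{c_1}\,b_0.$$
For small $c_1$ this implies $\|\hat h\|\le b_0$ and $\|\hat h\|\le C(\varepsilon+\sqrt{Rq})/R$. Lemma 3 completes the proof. $\square$

The margin estimator is controlled by a bound of the sampling-and-discarding type (Campi and Garatti 2011). We give a direct proof, using the random thinning idea of Clarkson and Shor (1989).

**Lemma 4** *For a sample of size $n$ from any distribution $H$, put $V(b)=H\{(2y-1)b^\top z<1\}$. For $r\ge0$ and $0<v\le1$,*
$$P\{n-|S|\le r,\ V(b_S)>v\}\le2^{p+1+2r}e^{-nv/4}.$$

**Proof.** Form $T$ by keeping each index independently with probability $1/2$. Set $b_T=0$ if $T$ is not feasible. Let $W$ be the number of indices outside $T$ whose constraints $b_T$ violates, and put $\Xi=2^{-W}1\{V(b_T)>v\}$. Conditioning on $T$ and on the observations in $T$ gives
$$E\,\Xi\le E(1-v/2)^{n-|T|}=(1-v/4)^n\le e^{-nv/4}.$$

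Now fix a sample in the event of the lemma. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, there is $J\subset S$ with $|J|\le p+1$ and $b_J=b_S$. With probability at least $2^{-p-1-r}$ we have $J\subset T\subset S$. In that case $b_T=b_S$ and $W\le r$, so $\Xi\ge2^{-r}$. Comparing the two estimates of $E\,\Xi$ proves the lemma. $\square$

**Proof of Theorem 1(i):** By (2), the excess never exceeds $1-2R$. This also settles the case $n<3$. Otherwise, let $n$ now denote the size of each of the three parts, and put $q=(p+1+t)/n$. Let $c_2\le1/4$ be a small absolute constant.

*Case 1: $\varepsilon+q\le c_2R$.* By Theorem 2(i),
$$\mathcal E(\hat g)\le C(\varepsilon^2/R+q)/(1-2R),$$
which is the required bound because $\varepsilon\le R$. It remains to show that $\hat g$ is selected.

We have $\mathrm{ER}(\hat g)\le2R$. For $R\ge1/3$ this follows from (2), and for $R<1/3$ from the last display when $c_2$ is small. Under $H$, the MD rule thus errs with probability at most $2R+\varepsilon$, while any rule errs with probability at least $R-\varepsilon$. Applying (F5) to the third part gives
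$$N_1/n\le4R+2\varepsilon+q\le5R,\qquad N_2/n\ge(R-\varepsilon)/2-q\ge R/4.$$
Hence $N_1\le20N_2$.

*Case 2: $\varepsilon+q>c_2R$.* In the second part, the indices with $(2y_i-1)s(x_i)>0$ form a feasible set. Since $s\not\equiv0$, an index fails this condition with probability at most $R+\varepsilon$. By (F5), $n-|S|\le2n(R+\varepsilon)+t$. Lemma 4 then gives
$$V(b_S)\le C(R+\varepsilon+q)\le C(\varepsilon+q).$$
Every misclassified point violates its constraint, so (F5) gives $N_2/n\le C(\varepsilon+q)$.

The selected rule makes at most $20N_2$ errors on the third part. Applying the lower bound in (F5) to both candidates shows that its error probability under $H$ is at most $C(\varepsilon+q)$. By (1), the same holds under $H_m$.

Finally, $\varepsilon\le C\{\varepsilon^2/(R+\varepsilon)+q\}$. This is clear if $\varepsilon\le q$, and otherwise it follows from $R<2\varepsilon/c_2$.

This proves the probability bound. Integration over $t$ gives the bound on the mean. $\square$

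The lower bounds use the following observation.

**Lemma 5** *Suppose that two models $P,P'$ satisfy $\mathrm{TV}(P,P')\le\varepsilon$, and that the excess error rates of every fixed rule under $P$ and $P'$ sum to at least $a$. Then every procedure has expected excess at least $a/2$ at one of the two models, for some mixture contamination of size $\varepsilon$.*

**Proof.** The measure $(1-\varepsilon)\max(P,P')$ has mass at most $1-\varepsilon^2$, so some probability measure $H$ dominates it. Then $H=(1-\varepsilon)P+\varepsilon Q=(1-\varepsilon)P'+\varepsilon Q'$ for suitable $Q$ and $Q'$. Average the sum of the two excesses over a sample from $H$. $\square$

**Proof of Theorem 1(ii):** For $B>0$ and a unit vector $u$, let $P_{B,u}$ have $G=N(0,I_p)$ and score $Bu^\top x$. Let $U$ be standard normal. The Bayes error rate $EF(-B|U|)$ decreases continuously from $1/2$ to $0$, and we fix $B$ so that it equals $R$. Put
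$$B_1=\min(B,1),\qquad L(\delta)=\delta\min(B\delta,1).$$
Then $R$ is of order $1/(1+B)$, and $1-2R=E\tanh(B|U|/2)$ is of order $B_1$. Also
$$E[UF(BU)]=B\,EF'(BU)\le\min\{B/4,\phi(0)\}\le B_1.$$

*Step 1: total variation.* Differentiate $F(Bu^\top X)$ along a great circle. The tangent direction is orthogonal to $u$, so the derivative has mean absolute value $B\,EF'(BU)\,E|U|$. The arc from $u$ to $v$ has length at most $\pi|u-v|/2$. Therefore
$$\mathrm{TV}(P_{B,u},P_{B,v})\le B_1|u-v|. \tag{7}$$

*Step 2: separation.* Let $\vartheta\ge|u-v|$ be the angle between $u$ and $v$. In a plane containing both vectors, the two Bayes rules differ on two wedges of angle $\vartheta$. Consider the points in the middle thirds of these wedges at distance at least one from the origin. They have probability $\vartheta e^{-1/2}/(3\pi)$. At these points, $|u^\top x|$ and $|v^\top x|$ are at least $\sin(\vartheta/3)\ge\vartheta/4$. By (2), the excesses of any rule under the two models satisfy
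$$\mathcal E_u+\mathcal E_v\ge c\,\vartheta\tanh(B\vartheta/8)\ge c\,L(|u-v|). \tag{8}$$

*Step 3: the contamination term.* Take $|u-v|=\delta=\min(1,\varepsilon/B_1)$. By (7), (8) and Lemma 5, the minimax excess is at least $cL(\delta)$. If $\varepsilon\ge B_1$, then $L(\delta)=B_1$. Otherwise $L(\delta)=\varepsilon^2/B$ when $B\le1$, and $L(\delta)=\min(B\varepsilon^2,\varepsilon)$ when $B>1$. In every case,
$$L(\delta)\ge c\min\Big\{1-2R,\ \frac{\varepsilon^2}{(R+\varepsilon)(1-2R)}\Big\}. \tag{9}$$

*Step 4: Kullback–Leibler divergence.* Let $u,u_0$ be unit vectors with $|u-u_0|\le\delta\le1$, where $\delta>0$, and put $B'=\min(B,1/\delta)$. The divergence between Bernoulli laws with log odds $a$ and $a'$ is
$$\log(1+e^{a'})-\log(1+e^a)-F(a)(a'-a).$$
By rotational invariance,
$$\mathrm{KL}(P_{B,u}\|P_{B',u_0})=\mathrm{KL}(P_{B,u}\|P_{B',u})+B'(1-u^\top u_0)\,E[UF(BU)].$$
The last term is at most $B'\delta^2B_1/2=B_1L(\delta)/2$. The first term on the right is zero if $B'=B$. Otherwise $B'=1/\delta$, $B_1=1$ and $L(\delta)=\delta$. Bounding the divergence by the cross-entropy then shows that the first term is at most
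$$E\big[\log(1+e^{-B'|U|})+B'|U|F(-B|U|)\big]\le E\big[(1+B'|U|)e^{-B'|U|}\big]\le2\delta.$$
Thus $\mathrm{KL}(P_{B,u}\|P_{B',u_0})\le3B_1L(\delta)$.

*Step 5: the sampling term.* Here the sample is clean, that is, $Q=H_m$. Since $p\ge2$, the standard packing bound for spheres gives unit vectors $v_1,\dots,v_M$ orthogonal to $u_0$, at mutual distances at least $1/2$, with $M\ge2$ and $\log M\ge cp$. Choose $\delta\in(0,1]$ such that
$$L(\delta)=\min\{B_1,\ (\log M)/(18nB_1)\},$$
and put $u_j=u_0\cos\delta+v_j\sin\delta$. Then $|u_j-u_0|\le\delta$, and $|u_j-u_l|\ge\delta/3$ for $j\ne l$.

Given a procedure, estimate $j$ by the index of the model under which its output has the smallest excess. Let $a$ be the success probability, averaged over $j$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws with given success probabilities. Data processing and Step 4 give
$$\mathrm{kl}(a,1/M)\le3nB_1L(\delta)\le(\log M)/6.$$
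Since $\mathrm{kl}(3/4,1/M)>(\log M)/6$ for all $M\ge2$, we have $a\le3/4$. Whenever the index is wrong, (8) shows that the excess is at least $cL(\delta/3)\ge cL(\delta)/9$. The minimax excess is therefore at least
$$c\min\Big\{1-2R,\ \frac p{n(1-2R)}\Big\}.$$
Together with (9), this gives $c\Psi_0$. $\square$

**Proof of Theorem 2(ii):** Let $f$ be the $N(0,I_p)$ density if $k$ is even, and that density conditioned on $x_1>0$ if $k$ is odd. For $B,\delta>0$, define two models by
$$s_\pm(x)=Bx_1^k\pm\delta x_2,\qquad f_1=f,\qquad\pi_0f_0=\pi_1fe^{-s_\pm}.$$
Here $1/\pi_1=1+\Lambda(B)e^{\delta^2/2}$, with $\Lambda(B)=Ee^{-B|U|^k}$. The scores are convex on the support of $f$, so the populations are log-concave. For $k=2$ they are normal.

By symmetry the two models have the same Bayes error rate. It is continuous in $(B,\delta)$ and does not depend on $p$. At $\delta=0$ it equals $\Lambda(B)/\{1+\Lambda(B)\}$, which decreases strictly from $1/2$ to $0$. Let $B_0$ be the value at which it equals $R$. For small $\delta$ we can choose $B=B(\delta)$, tending to $B_0$, so that the Bayes error rate is exactly $R$.

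Take $\delta=\varepsilon/R$. From now on, "small" means small in terms of $k$ and $R$. The total variation distance between the two models is
$$\tfrac12\pi_1\Lambda(B)\,E|e^{\delta U}-e^{-\delta U}|=R\delta\sqrt{2/\pi}\,(1+o(1)),$$
which is at most $\varepsilon$ for small $\delta$.

On the set $A=\{0\le Bx_1^k\le\delta/2,\ 1\le|x_2|\le2\}$, the two scores have opposite signs and $\delta/2\le|s_\pm|\le3\delta$. For small $\delta$, both models therefore satisfy
$$|\pi_1f_1-\pi_0f_0|=\pi_1f\,|1-e^{-s_\pm}|\ge c\delta f\quad\text{on }A.$$
Moreover, $\int_Af\ge c(\delta/B_0)^{1/k}$. The two excesses of any rule thus sum to at least
$$c\,\delta^{1+1/k}B_0^{-1/k}=c\,\varepsilon^{1+1/k}\,(R\cdot R^kB_0)^{-1/k}.$$

It remains to check that $R^kB_0\le C(1-2R)$. If $B_0\le1$, this follows from
$$1-2R=\frac{1-\Lambda(B_0)}{1+\Lambda(B_0)}\ge cB_0.$$
If $B_0>1$, then $R\le\Lambda(B_0)\le CB_0^{-1/k}$ and $1-2R\ge c$. Lemma 5 completes the proof. $\square$
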